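# Transformers, recurrences, and unavoidable intermediate steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a transformer with arbitrary smooth MLPs, working in exact real arithmetic, cannot compute a generic composition without holding each intermediate value in a single token, in order of dependence. This determines the optimal depth of every generic network exactly, at every embedding dimension $m$, with unlimited heads and padding. In particular, an explicit recurrent network with one neuron requires exactly $\lceil (N-1)/m\rceil$ layers on $N$ tokens. It requires at least that many rounds of Massively Parallel Computation with $m$ real words per machine, however many machines are used.

## 1 Introduction

A parallel algorithm can often reach the end of a serial computation without visiting its middle. For example, the last state of a linear recurrence can be found by multiplying transition matrices in a balanced tree, and most earlier states are never formed.

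Sanford, Hsu, and Telgarsky (2024) showed how much transformers gain from such shortcuts. Their transformers simulate Massively Parallel Computation (MPC), and they solve in logarithmic depth a task that is hard for recurrent neural networks (RNNs). Their model lets every token apply an arbitrary function to its $m$-dimensional embedding. As they note, this makes depth irrelevant once $m$ reaches the context length $N$.

Below that threshold, it is unclear whether anything in this model is inherently serial. Could a shallow transformer simulate every small RNN, so that their separation has no converse? Conjectures such as $\mathsf{NC}\ne\mathsf P$ do not directly apply, because the local functions may be arbitrarily expensive. Counting parameters does not help either, because the transformer has far more freedom than the RNN.

In this work, we ask: *when local computation is free, can a transformer obtain the result of a computation without obtaining its intermediate values?* We answer the question for exact real arithmetic and smooth local functions. For a generic computation, no intermediate value can be skipped. The only available speedup is to carry out several steps inside one token.

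### 1.1 Our results

1. Every transformer that computes a generic network contains that network. The input of each unit is a function of one token's embedding, and these embeddings respect the order of the units (Theorem 3.1).
2. The least depth that computes a generic network is the length of a simple greedy schedule (Theorem 3.4).
3. The recurrence $h_t=1/\Gamma(h_{t-1}+x_t)$ requires exactly $\lceil (N-1)/m\rceil$ layers (Theorem 4.1). Almost every RNN with a $d$-dimensional state and a sufficiently wide tanh MLP as its cell requires exactly $\lceil (N-d)/(m-d)\rceil$ layers (Theorem 4.2). Both lower bounds also hold for MPC rounds (Corollary 4.3).

The results are unconditional. The lower bounds of Theorems 3.4 and 4.1 allow any masks, any number of heads and blank tokens, and weights of any size. They also survive replacing attention by state-space layers or by any other rational mixing operation.

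The results replace the $\Theta(\log N)$-bit precision assumption of Sanford et al. by smoothness. They say nothing about the one-versus-two cycle conjecture. Section 2.1 explains this choice of model.

### 1.2 Related work

Liu et al. (2023) constructed logarithmic-depth shortcuts for finite automata, and Merrill and Sabharwal (2023) proved conditional limits at constant depth. Bhattamishra et al. (2024) gave tasks on which RNNs beat one-layer transformers. Chen, Peng, and Wu (2024) proved unconditional bounds for causally masked transformers of finite precision, which are nontrivial up to $O(\log\log N)$ layers. For infinite precision, Kozachinskiy (2024) treated one layer. Our model is incomparable with the finite-precision one, and in it our bounds are exact at every depth.

For MPC with local memory $s$, Roughgarden, Vassilvitskii, and Wang (2018) proved bounds of order $\log_s N$. They also showed that substantially better bounds for problems in $\mathsf P$ would separate $\mathsf P$ from $\mathsf{NC}^1$. The closest result to ours is due to Chung, Ho, and Sun (2020), who show that chains of calls to a random oracle cannot be parallelized in MPC. Their warm-up problem is a discrete version of our recurrence. Their machines learn about the oracle through a bounded number of queries, whereas our local maps may depend on the entire target in any way.

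Kung (1976) showed by a degree argument that nonlinear rational recurrences admit only constant speedup under arithmetic operations. That argument does not survive arbitrary local functions. Smooth models of distributed computation go back to Abelson (1980).

Superpositions of smooth functions are the subject of Hilbert's thirteenth problem. Counting Taylor coefficients shows that they satisfy algebraic differential equations (Ostrowski, 1920; Filom, Kording, and Farhoodi, 2020). Beloshapka (2007) studied their depth when they are built from univariate functions and two-term sums. Fefferman (1994) proved that a generic tanh network is determined by its output among tanh networks. Theorem 3.1 allows the competing model to have a different architecture and arbitrary smooth components.

Our proof borrows three ideas. Varying a superposition produces a linear superposition, as studied by Vitushkin and Khenkin (1967). Algebraic independence can be exploited through derivations, as in Ax (1971). Finally, Lemma 3.2 uses the standard comparison of good filtrations from $D$-module theory (Hotta, Takeuchi, and Tanisaki, 2008), which we prove in the form needed.

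## 2 Preliminaries

### 2.1 Transformers

Smooth means $C^\infty$. A smooth map is *tame* if, at each point, its Taylor coefficients lie in a finitely generated subfield of $\mathbb R$. Rational maps are tame.

**Definition 2.1 (Layered model).** A *layered model* of width $m$ and depth $L$ has $M\ge N$ positions with embeddings $Z_i^\ell\in\mathbb R^m$. On input $x\in\mathbb R^N$, it sets $Z_i^0=(x_i,0,\dots,0)$ for $i\le N$ and $Z_i^0=0$ at the remaining *blank* positions. It then computes

$$Z^\ell=\Phi_\ell\big(g_{\ell,1}(Z_1^{\ell-1}),\dots,g_{\ell,M}(Z_M^{\ell-1})\big),\qquad \ell=1,\dots,L,$$

and outputs $\psi(Z_i^L)$ at a designated position $i$. The *mixers* $\Phi_\ell$ are tame. The *local maps* $g_{\ell,i}$ and $\psi$ are arbitrary, and $g_{\ell,i}$ may have any number of outputs. The model is *smooth* if its local maps are.

All maps need only be defined near the values they receive. A model *computes* $F$ if its output equals $F$ on some nonempty open set.

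A *transformer*, as in Sanford et al. (2024), is the case

$$Z^\ell=Z^{\ell-1}+\sum_{h=1}^H\operatorname{softmax}(Q_hK_h^\top+\Lambda_h)V_h .$$

Here $\Lambda_h$ is a mask, and row $i$ of $Q_h,K_h,V_h\in\mathbb R^{M\times m}$ is an arbitrary function of $Z_i^{\ell-1}$. This mixer is tame. Indeed, its nonconstant Taylor coefficients are fixed polynomials over $\mathbb Q$ in the entries of $Q_h,K_h,V_h$ and of the attention matrices.

**Modeling assumptions.** Our lower bounds also cover models that branch on the signs of finitely many smooth quantities. Taking the tests in order, we shrink the open set until each outcome is constant. This accounts for ReLU MLPs, hard attention, and a bounded number of discrete chain-of-thought tokens chosen by comparisons.

Some regularity is necessary. Kolmogorov (1957) proved that every continuous function on $[0,1]^N$ has the form $\sum_{j=1}^{2N+1} f_j(\sum_i f_{ij}(x_i))$ with continuous $f_j,f_{ij}$. By Lemma B.1, merely continuous local maps would therefore make depth two and width one universal.

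Real arithmetic is also necessary for our bounds on recurrences. Rounded to $p$ bits, a scalar recurrence is an automaton with $2^p$ states, which $\operatorname{poly}(N,2^p)$ machines evaluate in $O(\log N)$ rounds.

### 2.2 Massively Parallel Computation model

In a *smooth MPC protocol*, each machine stores $s$ real words, and the input is initially split into consecutive blocks of $s$ words. In each round, a machine sends at most $s$ words, each a smooth function of its memory. The at most $s$ words it receives become its next memory. Destinations may depend on sign tests, and the number of machines is any finite number.

On a suitable open set the routing is constant. An $R$-round protocol is then a smooth layered model of width $s$ and depth $R$, in which layer $r$ holds the memories at the start of round $r$.

### 2.3 Generic networks

**Definition 2.2 (Network).** A *network* has units $1,\dots,n$. Unit $v$ has a smooth activation $\varphi_v:\mathbb R^{k_v}\to\mathbb R$ and computes

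$$u_v(x)=B_vx+\sum_{w<v}a_{vw}\,y_w(x),\qquad y_v(x)=\varphi_v(u_v(x)).$$

The output is $F=y_n$. The matrices $B_v\in\mathbb R^{k_v\times N}$ and vectors $a_{vw}\in\mathbb R^{k_v}$ form the *wiring*, and $\mathbb W$ is the field generated by their entries.

There is an edge $w\to v$ when $a_{vw}\neq0$. The set $\operatorname{Anc}(v)$ consists of $v$ and all units with a path to $v$.

**Definition 2.3 (Genericity).** An input $x$ is *$D$-generic* if the numbers $\partial^\alpha\varphi_v(u_v(x))$, for $v\in[n]$ and $1\le|\alpha|\le D$, are algebraically independent over $\mathbb W$. The network is $D$-generic if such inputs are dense. *Generic* means $D=\infty$.

Section 4 verifies these conditions for an explicit recurrence and for randomly initialized ones.

## 3 The depth of a generic computation

### 3.1 Intermediate values cannot be skipped

**Theorem 3.1.** Suppose a smooth layered model agrees with a generic network on a nonempty open set $U$. Then there are a nonempty open $U'\subseteq U$ and, for each $v\in\operatorname{Anc}(n)$, a layer $\ell_v$ and a position $i_v$ such that the following hold on $U'$.

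1. The vector $u_v$ is a smooth function of $Z_{i_v}^{\ell_v}$.
2. For each $w\in\operatorname{Anc}(v)$, either $\ell_w<\ell_v$, or $u_w$ is also a smooth function of $Z_{i_v}^{\ell_v}$.

Sanford et al. found the intermediate products of their construction inside trained models. Theorem 3.1 gives a setting in which correctness alone forces such an agreement.

**Theorem 3.1 proof overview.** The proof in Appendix A expands both computations as power series at a generic input. Let $\mathbb K$ be a field of characteristic zero, let $\mathcal O=\mathbb K[[x_1,\dots,x_N]]$, and let $\mathfrak m$ be the ideal of series with no constant term. A *cell* is a subring $\mathbb K[[z_1,\dots,z_r]]$, where the $z_i\in\mathfrak m$ have linearly independent linear parts. Each embedding gives a cell, which contains everything that its token can compute.

We would like to perturb one activation $\varphi_w$ and observe how the model responds. However, we have only one model, and it need not belong to any family. Genericity supplies a substitute: a derivation of the field $\mathbb R$ that moves selected Taylor coefficients of $\varphi_w$ and vanishes on those of the mixers.

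Applied to the network, such a derivation gives $c\,u^q$, where $u$ is a linear combination of the coordinates of $u_w$ and $q$ is any large integer. Applied to the model, it gives an element of a fixed finite sum $\sum_jc_j\mathcal A_j$ of multiples of cells. The following lemma compares the two.

**Lemma 3.2.** Let $\mathcal A_1,\dots,\mathcal A_J$ be cells, with $J\ge1$. Let $u\in\mathfrak m$, and let $c,c_1,\dots,c_J\in\mathcal O$ with $c\ne0$. If

$$c\,u^q\in c_1\mathcal A_1+\dots+c_J\mathcal A_J$$

for infinitely many positive integers $q$, then $u\in\mathcal A_j$ for some $j$.

### 3.2 The greedy schedule is optimal

Replace the gradient of each $\varphi_w$ by a vector $\tau_w$ of indeterminates. The Jacobian of $u_v$ becomes

$$J_v=B_v+\sum_{w<v}a_{vw}\tau_w^\top J_w .$$

For a set $T$ of units, let $\rho(T)$ be the rank of the stacked matrices $(J_v)_{v\in T}$. The actual Jacobian of $(u_v)_{v\in T}$ has rank at most $\rho(T)$ everywhere, with equality at generic inputs.

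**Definition 3.3 (Greedy schedule).** Let $\mathcal S_0$ consist of the units $v$ for which all $B_w$ with $w\in\operatorname{Anc}(v)$ vanish outside one common column. For $\ell\ge1$, let

$$\mathcal S_\ell=\{v:\rho(\operatorname{Anc}(v)\setminus\mathcal S_{\ell-1})\le m\}.$$

Define $\operatorname{depth}_m=\min\{\ell:n\in\mathcal S_\ell\}$, which may be infinite.

Thus a unit is scheduled as soon as the unfinished part of its computation fits in one token. Each $\mathcal S_\ell$ is closed under taking ancestors, so $\mathcal S_\ell\subseteq\mathcal S_{\ell+1}$. The schedule depends only on the wiring and on $m$.

**Theorem 3.4.** Every smooth layered model of width $m$ that computes a generic network has depth at least $\operatorname{depth}_m$. If $\operatorname{depth}_m$ is finite, then near any generic input it is attained by a smooth, causally masked transformer with blank positions and input-independent attention.

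The proof appears in Appendix B.

**Application: exchanging width for depth.** The rate of exchange depends on the wiring.

- *Trees.* Take a complete binary tree with $N$ leaves $u_i=x_i$, in which each internal $u_v$ is the sum of its children's outputs. If the units of height at most $a$ are scheduled, the unscheduled ancestors of a unit of height $b>a$ have rank $2^{b-a-1}$. Hence $\operatorname{depth}_m=\lceil \log_2N/(1+\lfloor\log_2m\rfloor)\rceil$.
- *Fully connected networks.* Take $k$ layers of $N\ge2$ scalar units and one output unit, with invertible square weight matrices and no zero weights. Every layer has rank $N$. Hence $\operatorname{depth}_m=k+1$ for all $m<N$, while $\operatorname{depth}_N=1$.

### 3.3 Finitely many derivatives suffice

Once the shape of the transformer is fixed, both genericity and smoothness are needed only to finite order.

**Theorem 3.5.** Fix a wiring and $(m,L,H,M)$ with $L<\operatorname{depth}_m$. There is a finite $D$ such that the following hold for every $D$-generic network with this wiring.

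1. No transformer of shape $(m,L,H,M)$ with $C^D$ local maps computes its output $F$.
2. For every $\beta$ there is $\varepsilon>0$ such that every transformer of this shape whose local maps have $C^{D+1}(\mathbb R^m)$ norm at most $\beta$ has uniform error at least $\varepsilon$ on $[0,1]^N$.

The proof in Appendix B.3 is by compactness and gives no estimate of $D$ or $\varepsilon$.

## 4 Separations between recurrent and parallel models

An analytic function $\varphi:\mathbb R\to\mathbb R$ is *differentially transcendental* if no nonzero real polynomial $P$ satisfies $P(\varphi,\varphi',\dots,\varphi^{(r)})\equiv0$. Hölder (1887) proved that $\Gamma$ satisfies no algebraic differential equation. The entire function $1/\Gamma$ generates the same differential field, so it is an example.

**Theorem 4.1.** Let $\varphi$ be differentially transcendental, and define

$$h_0=0,\qquad h_t=\varphi(h_{t-1}+x_t).$$

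Every smooth layered model of width $m$ that computes $h_N$ has depth at least $\lceil (N-1)/m\rceil$. A smooth, causally masked transformer of exactly this depth, with two heads and no blank positions, computes $h_N$ on all of $\mathbb R^N$.

A transformer of logarithmic depth therefore needs embedding dimension $\Omega(N/\log N)$ to simulate one recurrent neuron. This holds even though its local maps may use $\varphi$ and any smooth function derived from it.

Ordinary activations show the same behavior when the recurrent cell is wide enough. Consider the RNN

$$h_0=0\in\mathbb R^d,\qquad h_t=C\tanh\big(W(h_{t-1},x_t)+b\big),\tag{1}$$

whose cell has $E$ hidden units. Let $F$ be the first coordinate of $h_N$.

**Theorem 4.2.** Fix $N>d\ge1$, $H\ge2$, and $M\ge N$. For all sufficiently large $E$, Lebesgue-almost every $(C,W,b)$ has the following property. For each $m$ with $d<m\le N$, the least depth of a smooth transformer of width $m$, with $H$ heads and $M$ positions, that computes $F$ is

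$$\left\lceil\frac{N-d}{m-d}\right\rceil .$$

**Corollary 4.3.** Consider smooth MPC protocols with local memory $s$ and any number of machines.

1. The recurrence of Theorem 4.1 requires at least $\lceil(N-1)/s\rceil$ rounds.
2. If $E$ is sufficiently large in terms of $N$ and $d$, then almost every RNN (1) has round complexity exactly $\lceil(N-d)/(s-d)\rceil$ for all $d<s\le N$.

In the usual regime $s=N^\delta$, the first bound is $\Omega(N^{1-\delta})$ rounds. The proofs appear in Appendix C.

## 5 Conclusion and future work

In exact arithmetic, a parallel shortcut beyond the greedy schedule requires algebraic relations among the derivatives of the steps being composed. Without such relations, neither attention nor additional machines can save a single layer.

Our method does not decide which relations are useful. In particular, it does not cover $h_t=\tanh(h_{t-1}+x_t)$, whose entire evaluation is a tame map. It also remains open to obtain explicit constants in Theorem 3.5, and to prove a finite-precision analogue for RNNs with polylogarithmically many bits of state.

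## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- V. Beloshapka. Analytic complexity of functions of two variables. *Russ. J. Math. Phys.* 14, 2007.
- S. Bhattamishra, M. Hahn, P. Blunsom, and V. Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347, 2024.
- L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- K.-M. Chung, K.-Y. Ho, and X. Sun. On the hardness of massively parallel computation. arXiv:2008.06554, 2020.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- K. Filom, K. Kording, and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.
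- O. Hölder. Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Math. Ann.* 28, 1887.
- R. Hotta, K. Takeuchi, and T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser, 2008.
- A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.
- H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM* 23, 1976.
- S. Lang. *Algebra*, revised third edition. Springer, 2002.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL* 11, 2023.
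- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.
- T. Roughgarden, S. Vassilvitskii, and J. Wang. Shuffles and circuits. *J. ACM* 65, 2018.
- C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
- A. Vitushkin and G. Khenkin. Linear superpositions of functions. *Russian Math. Surveys* 22, 1967.

## A Proofs from Section 3.1

### A.1 Passing to power series

We work over any field $\mathbb K\supseteq\mathbb R$. Fields larger than $\mathbb R$ are needed only in Appendix B.3.

A *formal generic network* consists of a real wiring and series $\hat\varphi_v\in\mathbb K[[t_1,\dots,t_{k_v}]]$ without constant terms. The family $\Theta$ of all their coefficients of positive degree must be algebraically independent over $\mathbb W$. We set

$$\hat u_v=B_vx+\sum_{w<v}a_{vw}\hat y_w,\qquad \hat y_v=\hat\varphi_v(\hat u_v).$$

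A *formal model* of width $m$ consists of finitely many cells, each assigned a level and given at most $m$ generators, and a finitely generated field $\mathbb K_0$ with $\mathbb W\subseteq\mathbb K_0\subseteq\mathbb K$. We require the following.

- Each cell of level $0$ has either no generator or a single generator $x_i$.
- Each generator of a cell of level $\ell\ge1$ equals $\Phi(Y_1,\dots,Y_r)$, where $\Phi$ is a power series over $\mathbb K_0$, and each $Y_a\in\mathfrak m$ lies in some cell of level $\ell-1$.

**Lemma A.1.** A smooth layered model of width $m$ and depth $L$ that computes a generic network yields a formal model of width $m$ and a formal generic network with the same wiring, such that $\hat y_n$ lies in a cell of level $L$.

*Proof.* Let the outputs agree on $U$. For each of the finitely many maps $x\mapsto Z_i^\ell$ and $x\mapsto(Z_i^\ell,u_v)$ in turn, replace $U$ by the nonempty open subset on which its rank is largest. All these maps now have constant rank. Choose a generic $x^*\in U$.

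For each $(\ell,i)$, select a maximal set $z$ of coordinates of $Z_i^\ell$ with independent differentials at $x^*$. By the constant rank theorem, $Z_i^\ell$ is a smooth function of $z$ near $x^*$. So is every local map applied to it.

Take Taylor series at $x^*$ and at the corresponding intermediate values, and discard constant terms. The series of $z$ generate the cell of $(\ell,i)$, and the outputs of the local maps give the $Y_a$. Since the mixers are tame, one finitely generated field $\mathbb K_0$ contains their coefficients and the wiring. ∎

### A.2 Proof of Lemma 3.2

Suppose $u$ lies in none of the cells. In particular, $u\ne0$. We construct a differential operator that kills $\sum_jc_j\mathcal A_j$ but kills $cu^q$ for only finitely many $q$.

Extend the generators of $\mathcal A_j$ to a formal coordinate system. The expansion of $u$ involves one of the added coordinates. Differentiation in that coordinate is a vector field $\eta_j$ with

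$$\eta_j\mathcal A_j=0,\qquad \eta_ju\neq0 .$$

Let $\mathbb F$ be the fraction field of $\mathcal O$. Let $\mathcal D$ be the ring of linear differential operators in $\partial_1,\dots,\partial_N$ with coefficients in $\mathbb F$, and let $\mathcal D_t$ consist of those of order at most $t$. The graded ring $\operatorname{gr}\mathcal D=\bigoplus_t\mathcal D_t/\mathcal D_{t-1}$ is a polynomial ring in $N$ variables over $\mathbb F$, so it is Noetherian.

Consider the left module

$$\mathcal M=\bigoplus_{j=1}^J\mathcal D/\mathcal D\eta_j .$$

Let $\mathcal M_t$ be the image of $\mathcal D_t^J$, with $\mathcal M_{-1}=0$. Then $\operatorname{gr}\mathcal M$ is finitely generated over $\operatorname{gr}\mathcal D$.

Let $\mathbf c\in\mathcal M_0$ be the class of $(c_1,\dots,c_J)$. If $P\mathbf c=0$, then each operator $P\circ c_j$ is a left multiple of $\eta_j$, and so $P$ kills $\sum_jc_j\mathcal A_j$.

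*Step 1: an operator that raises the filtration by less than its order.* For $P\in\mathcal D_t$ we have $\eta_jP=P\eta_j+[\eta_j,P]$, and the commutator lies in $\mathcal D_t$. Hence $\eta_j$ does not raise the filtration on the $j$th summand. The operator $\Pi=\eta_1\cdots\eta_J$ therefore satisfies

$$\Pi\mathcal M_t\subseteq\mathcal M_{t+J-1}.\tag{2}$$

*Step 2: comparing filtrations.* We claim that there is an integer $\sigma\ge0$ with

$$\mathcal D\mathbf c\cap\mathcal M_t\subseteq\mathcal D_{t+\sigma}\mathbf c\qquad\text{for all }t\ge0.\tag{3}$$

Give $\mathcal D\mathbf c$ the filtration induced from $\mathcal M$. Its graded module is a submodule of $\operatorname{gr}\mathcal M$. It is therefore generated by the leading terms of finitely many elements $P_i\mathbf c$, of degrees $t_i\ge0$. Let $\sigma$ bound the orders of the $P_i$.

For $f\in\mathcal D\mathbf c\cap\mathcal M_t$, there are $R_i\in\mathcal D_{t-t_i}$ such that $f-\sum_iR_iP_i\mathbf c\in\mathcal D\mathbf c\cap\mathcal M_{t-1}$. Induction on $t$ proves (3).

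*Step 3: the contradiction.* Put $\nu=(\sigma+1)J$. By (2) and (3), $\Pi^{\sigma+1}\mathbf c=R\mathbf c$ for some $R$ of order at most

$$(\sigma+1)(J-1)+\sigma=\nu-1.$$

Thus $P=\Pi^{\sigma+1}-R$ kills $\sum_jc_j\mathcal A_j$, and $P(cu^q)=0$ for infinitely many $q$.

For any vector field $\eta$, we have $u^{-q}\circ\eta\circ u^q=\eta+q\,(\eta u)/u$. It follows that $u^{-q}P(cu^q)$ is a polynomial in $q$ with coefficients in $\mathbb F$. The operator $R$ contributes only terms of degree below $\nu$, so the coefficient of $q^\nu$ is

$$c\prod_{j=1}^J\left(\frac{\eta_ju}{u}\right)^{\sigma+1}\neq0 .$$

In characteristic zero, a nonzero polynomial has only finitely many integer roots. This is a contradiction. ∎

### A.3 Derivations of the model and of the network

Fix a formal model and a formal generic network. A *derivation* of $\mathbb K$ is an additive map $\delta:\mathbb K\to\mathbb K$ with $\delta(ab)=a\,\delta b+b\,\delta a$. Call it *admissible* if it vanishes on $\mathbb K_0$.

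We apply derivations to power series coefficient by coefficient. For a series $g$ and $z_1,\dots,z_r\in\mathfrak m$,

$$\delta\big(g(z)\big)=(\delta g)(z)+\sum_a(\partial_ag)(z)\,\delta z_a .\tag{4}$$

This is the product rule when $g$ is a monomial. It extends to all $g$ because each coefficient of $g(z)$ involves only finitely many monomials of $g$.

**Lemma A.2.** Let $f$ lie in a cell $\mathcal A$ of level $\ell$. There are finitely many $c_j\in\mathcal O$ and cells $\mathcal B_j$ of level below $\ell$ such that $\delta f\in\mathcal A+\sum_jc_j\mathcal B_j$ for every admissible $\delta$.

*Proof.* We use induction on $\ell$. Write $f=g(z)$ in the generators of $\mathcal A$. The first term of (4) lies in $\mathcal A$. At level $0$ we have $\delta z_a=0$, which finishes that case.

Otherwise each $z_a$ equals some $\Phi(Y)$ with $\delta\Phi=0$. By (4), $\delta z_a=\sum_b(\partial_b\Phi)(Y)\,\delta Y_b$. Apply the inductive hypothesis to each $Y_b$. None of the resulting multipliers depends on $\delta$. ∎

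**Lemma A.3.** Let $w\in\operatorname{Anc}(v)$. There is a nonzero $c\in\mathcal O$ such that, for all sufficiently large $q$ and all $\lambda\in\mathbb Q^{k_w}$, some admissible $\delta$ satisfies $\delta\hat y_v=c\,(\lambda^\top\hat u_w)^q$.

*Proof.* For finite $\Theta'\subset\Theta$, consider the transcendence degree of $\mathbb K_0(\Theta')$ over $\mathbb W(\Theta')$. It is finite and does not increase as $\Theta'$ grows. Choose $\Theta_0$ attaining its minimum $\mu$.

For every finite $\Theta'\supseteq\Theta_0$, the field $\mathbb K_0(\Theta')$ has transcendence degree $|\Theta'|+\mu$ over $\mathbb W$. Hence $\Theta\setminus\Theta_0$ is algebraically independent over $\mathbb K_0(\Theta_0)$.

In characteristic zero, any assignment of values to a set that is algebraically independent over a subfield extends to a derivation vanishing on that subfield (Lang, 2002, Chapter VIII, §5). Let $q$ exceed the degree of every monomial whose coefficient belongs to $\Theta_0$. Then there is an admissible $\delta$ with

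$$(\delta\hat\varphi_w)(t)=(\lambda^\top t)^q,\qquad \delta\hat\varphi_{w'}=0\quad(w'\ne w).$$

By (4) and induction over the units, $\delta\hat y_{v'}=c_{v'}(\lambda^\top\hat u_w)^q$. Here $c_{v'}=0$ for $v'<w$, $c_w=1$, and

$$c_{v'}=\sum_{w'<v'}\nabla\hat\varphi_{v'}(\hat u_{v'})^\top a_{v'w'}\,c_{w'}\qquad(v'>w).$$

These series do not depend on $q$ or $\lambda$.

Write $\theta_{v'}=\nabla\hat\varphi_{v'}(0)$. The constant term of $c_v$ is

$$\sum_{w=w_0\to w_1\to\dots\to w_r=v}\ \prod_{i=1}^r\theta_{w_i}^\top a_{w_iw_{i-1}} .$$

Each path contributes a nonzero multilinear form in $\theta_{w_1},\dots,\theta_{w_r}$. Distinct paths have distinct vertex sets, so these forms share no monomial. At least one path exists, and the entries of the $\theta$'s are algebraically independent over $\mathbb W$. Therefore $c=c_v$ is nonzero. ∎

### A.4 Proof of Theorem 3.1

We say that a cell contains a vector if it contains all of its coordinates.

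**Proposition A.4.** Suppose $\hat y_v$ lies in a cell $\mathcal A$, and let $w\in\operatorname{Anc}(v)$. Then $\hat u_w$ is contained in $\mathcal A$ or in a cell of lower level.

*Proof.* Lemma A.2 places $\delta\hat y_v$ in a fixed sum $\mathcal A+\sum_jc_j\mathcal B_j$ for all admissible $\delta$. By Lemmas A.3 and 3.2, for every $\lambda\in\mathbb Q^{k_w}$ the series $\lambda^\top\hat u_w$ lies in $\mathcal A$ or in some $\mathcal B_j$.

For each of these cells, the vectors $\lambda$ for which it contains $\lambda^\top\hat u_w$ form a subspace of $\mathbb Q^{k_w}$. A vector space over $\mathbb Q$ is not a finite union of proper subspaces. Hence one cell works for all $\lambda$. ∎

*Proof of Theorem 3.1.* Apply Lemma A.1. By Proposition A.4, every $\hat u_v$ with $v\in\operatorname{Anc}(n)$ is contained in some cell. Choose such a cell $(\ell_v,i_v)$ of least level.

This cell also contains $\hat y_v$. So for each $w\in\operatorname{Anc}(v)$, Proposition A.4 shows that either $\ell_w<\ell_v$ or the same cell contains $\hat u_w$.

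It remains to pass back from series to functions. If the cell of $(\ell,i)$ contains $\hat u_w$, then $(Z_i^\ell,u_w)$ and $Z_i^\ell$ have equal rank at $x^*$. Both ranks were made constant in Lemma A.1. By the constant rank theorem, $u_w$ is a smooth function of $Z_i^\ell$ near $x^*$. Let $U'$ be the intersection of these finitely many neighborhoods. ∎

## B Proofs from Sections 3.2 and 3.3

### B.1 Lower bound of Theorem 3.4

We show that, in any formal model of width $m$, if $\hat y_v$ lies in a cell $\mathcal A$ of level $\ell$, then $v\in\mathcal S_\ell$. The lower bound then follows from Lemma A.1.

Suppose $\ell=0$. By Proposition A.4, $\mathcal A$ contains $\hat u_w$, and hence $\hat y_w$, for every $w\in\operatorname{Anc}(v)$. It therefore contains $B_wx=\hat u_w-\sum_{w'}a_{ww'}\hat y_{w'}$. Since $\mathcal A\subseteq\mathbb K[[x_i]]$ for some $i$, we have $v\in\mathcal S_0$.

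Now suppose $\ell\ge1$, and let $T=\operatorname{Anc}(v)\setminus\mathcal S_{\ell-1}$. For $w\in T$, no cell of lower level contains $\hat u_w$. Otherwise that cell would contain $\hat y_w$, and induction would give $w\in\mathcal S_{\ell-1}$.

By Proposition A.4, $\mathcal A$ contains $\hat u_w$ for every $w\in T$. The linear parts of elements of $\mathcal A$ span a space of dimension at most $m$. By algebraic independence, the linear parts of $(\hat u_w)_{w\in T}$ have rank $\rho(T)$. Hence $\rho(T)\le m$, and $v\in\mathcal S_\ell$. ∎

### B.2 Upper bound of Theorem 3.4

We first show that softmax attention can deliver a message exactly.

**Lemma B.1.** Fix a position $i\ge2$ and maps $G_j:\mathbb R^m\to\mathbb R^m$ for $j\le i$. Two causally masked heads with constant queries and keys can add $\sum_{j\le i}G_j(Z_j)$ to position $i$ and zero to every other position. Their value maps are constant multiples of the $G_j$.

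*Proof.* In both heads, position $1$ has key $(1,0,\dots,0)$ and all other keys are zero. All queries are zero, except that the second head has query $(1,0,\dots,0)$ at position $i$. The heads use values $V_j$ and $-V_j$, so they cancel away from $i$.

At position $i$, the first head gives each $j\le i$ weight $1/i$. The second gives weights $\alpha_1=e/(e+i-1)$ and $\alpha_j=1/(e+i-1)$ for $2\le j\le i$. None of these equals $1/i$. Set $V_j=G_j/(1/i-\alpha_j)$ for $j\le i$ and $V_j=0$ otherwise. ∎

By including the term $-Z_i$ in $G_i$, we can also overwrite position $i$.

Fix a generic input $x^*$, and give each unit its own blank position, in the order of the units. Input positions are never modified. We maintain the following invariant near $x^*$: after layer $\ell$, each $y_v$ with $v\in\mathcal S_\ell$ is a smooth function of one embedding. This embedding is at an input position if $v\in\mathcal S_0$, and at the position of $v$ otherwise. The invariant holds for $\ell=0$.

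Let $v\in\mathcal S_\ell\setminus\mathcal S_{\ell-1}$ and $T=\operatorname{Anc}(v)\setminus\mathcal S_{\ell-1}$. For $w\in T$, define

$$\xi_w=B_wx+\sum_{w'\in\mathcal S_{\ell-1},\,w'<w}a_{ww'}y_{w'} .$$

Then $u_w=\xi_w+\sum_{w'\in T,\,w'<w}a_{ww'}\varphi_{w'}(u_{w'})$. So $\xi=(\xi_w)_{w\in T}$ and $(u_w)_{w\in T}$ are related by a triangular diffeomorphism.

It follows that $\xi$ has constant rank $\rho(T)\le m$ near $x^*$. Thus $\xi$, and with it $y_v$, is locally a smooth function of at most $m$ coordinates of $\xi$.

Each of these coordinates is a sum of smooth functions of single embeddings at earlier positions. Lemma B.1 delivers them to the position of $v$. Using separate heads for different $v$ completes the layer. At layer $\operatorname{depth}_m$, the output map reads off $y_n$. ∎

### B.3 Proof of Theorem 3.5

*Part 1.* Suppose that for every $D\ge1$ some transformer of the given shape, with $C^D$ local maps, computes a $D$-generic network with the given wiring.

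For each $D$, repeat the construction of Lemma A.1 at a $D$-generic input. The constant rank theorem holds in class $C^D$. Use Taylor polynomials of degree $D$ for the functions that are only $C^D$. All the identities defining the formal model and network, including the identity between their outputs, then hold through degree $D$.

There are finitely many choices for the selected coordinates, for nonzero minors witnessing their independence, and for the output position. Pass to an infinite set of $D$ on which these choices agree. Let $\mathbb K$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on this set. Combine the series coefficient by coefficient into series over $\mathbb K$. We check the required properties.

- Each coefficient of each identity is one polynomial equation in finitely many coefficients. It holds for all large $D$, so it holds in $\mathbb K$.
- The chosen minors remain nonzero, so the generators define cells.
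- Any fixed nonzero polynomial over $\mathbb W$ in the activation coefficients is nonzero for all large $D$. Hence $\Theta$ is algebraically independent over $\mathbb W$.
- By Section 2.1, the mixer coefficients are fixed polynomials over $\mathbb Q$ in a list of numbers whose length depends only on the shape. The classes of these numbers, together with $\mathbb W$, generate a suitable $\mathbb K_0$.

We obtain a formal generic network and a formal model of width $m$ with $\hat y_n$ at level $L$. Appendix B.1 gives $L\ge\operatorname{depth}_m$, a contradiction.

*Part 2.* Suppose a sequence of such transformers has error tending to zero. Pass to a subsequence with the same masks and output position. By the Arzelà–Ascoli theorem, along a further subsequence all local maps converge locally uniformly to $C^D$ maps. The outputs converge to the output of the limiting transformer. That transformer computes $F$ on $(0,1)^N$, contradicting part 1. ∎

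## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

The recurrence is a network with $u_t=x_t+y_{t-1}$ and $y_t=h_t$, where $y_0=0$. Here $\mathbb W=\mathbb Q$, and $x\mapsto(u_1,\dots,u_N)$ is a triangular diffeomorphism of $\mathbb R^N$.

*Genericity.* The monomials in $\varphi',\varphi'',\dots$ are linearly independent functions. Products of such monomials in separate variables $u_1,\dots,u_N$ are therefore also linearly independent. So every nonzero polynomial over $\mathbb Q$ in the quantities $\varphi^{(j)}(u_t)$ is a nonzero analytic function of $(u_1,\dots,u_N)$, and its zero set has measure zero. There are countably many such polynomials, so almost every input is generic.

*Lower bound.* The Jacobian of $(u_1,\dots,u_N)$ is triangular with unit diagonal, so $\rho(T)=|T|$. Hence $\mathcal S_\ell=\{1,\dots,t_\ell\}$, where $t_\ell=\min(N,1+\ell m)$. Theorem 3.4 gives the bound.

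*Upper bound.* Initially $h_1$ is a function of the embedding at position $1$. Suppose that $h_t$, for $t=t_{\ell-1}<N$, is a smooth function of the embedding at position $t$, and that all later positions still hold their inputs. Use Lemma B.1 to overwrite position $t_\ell$ with

$$(h_t+x_{t+1},\ x_{t+2},\ \dots,\ x_{t_\ell}).$$

This vector has at most $m$ coordinates, and $h_{t_\ell}$ is a smooth function of it. The construction is valid on all of $\mathbb R^N$. ∎

### C.2 Proof of Theorem 4.2

View (1) as a network with $d$ units at each time $t$, each with input $(h_{t-1},x_t)$. Order the units so that $F$ comes last. Again $\mathbb W=\mathbb Q$.

*The schedule.* The units at times $t+1,\dots,t'$ have the same rank as $(h_t,x_{t+1},\dots,x_{t'})$. This rank is at most $\min(t,d)+t'-t$. Equality holds, as we see by specializing the indeterminate gradients to those of a shift register.

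Thus $\mathcal S_0$ consists of the units at time $1$, and $\mathcal S_1$ consists of those at times up to $m$. Each later layer advances by $m-d$ time steps. Therefore

$$\operatorname{depth}_m=1+\left\lceil\frac{N-m}{m-d}\right\rceil=\left\lceil\frac{N-d}{m-d}\right\rceil .$$

*Upper bound.* By Lemma B.1, the first layer overwrites position $m$ with $(x_1,\dots,x_m)$. Once position $t$ determines $h_t$, the next layer overwrites position $t'=\min(N,t+m-d)$ with $(h_t,x_{t+1},\dots,x_{t'})$.

*Lower bound.* Only finitely many pairs $(m,L)$ must be excluded, so one $D$ serves for all of them in Theorem 3.5. We show that almost every cell gives a $D$-generic network when

$$E\ge E_0:=N\binom{D+d+1}{D}.$$

Fix $x\in\mathbb Q^N$ with distinct coordinates, and let $p_t=(0,x_t)\in\mathbb R^{d+1}$. For a function $f$, let $\mathcal J(f)\in\mathbb R^{E_0}$ list its derivatives of orders $0,\dots,D$ at $p_1,\dots,p_N$.

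We claim that the vectors $\mathcal J(\tanh(\omega^\top z+\gamma))$, over all $\omega$ and $\gamma$, span $\mathbb R^{E_0}$. Suppose a linear functional kills all of them. Differentiating in $\omega$ at $\omega=0$ shows that it kills $\tanh^{(|\alpha|)}(\gamma)\,\mathcal J(z^\alpha)$ for every $\alpha$ and $\gamma$. No derivative of $\tanh$ vanishes identically, so the functional kills $\mathcal J(f)$ for every polynomial $f$. By Hermite interpolation at the distinct points $p_t$, it is zero.

Choose $W,b$ so that the vectors of the $E$ hidden units span. We can then choose $C$ so that the cell vanishes at every $p_t$ and has any prescribed derivatives of orders $1,\dots,D$ there. For these parameters all $h_t$ are zero, so the cell is indeed evaluated at the $p_t$.

Hence the analytic map from $(C,W,b)$ to the list of derivatives in Definition 2.3 is surjective. Its composition with any nonzero polynomial over $\mathbb Q$ is a nonzero analytic function, which vanishes on a set of measure zero. Take the union of these sets over the countably many polynomials and inputs $x$. For parameters outside this union, a dense set of inputs is $D$-generic. ∎

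### C.3 Proof of Corollary 4.3

Part 1 follows from Theorem 4.1 and Section 2.2.

For the lower bound in part 2, it suffices to consider protocols with $R\le N$ rounds. Restrict to an open set on which the routing is constant. Each memory receives words from at most $s$ machines. Tracing back from the output, at most $Rs^R\le N^{N+1}$ pairs of a machine and a round are relevant.

Give each relevant pair a blank position, ordered by round, and deliver its memory using Lemma B.1. This produces a smooth transformer of width $s$ and depth $R$. After adding unused heads and positions, we may take $H=2N^{N+1}$ and $M=N+N^{N+1}$. Theorem 4.2 now applies, with a threshold on $E$ that depends only on $N$ and $d$.

For the upper bound, the first machine computes $h_s$ in round one. In each later round it holds the current state and the next $s-d$ inputs, and advances the recurrence through them. The other machines supply those inputs when they are due, and retain the rest by sending them to themselves. This takes $\lceil(N-d)/(s-d)\rceil$ rounds. ∎
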